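\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\spn}{\operatorname{span}}

\title{Learning Auctions from a Constant Number of Samples:\\ A Sharp Threshold at $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of the revenue of {\sf Myerson Auction} can be guaranteed in matroid environments when the number of samples does not grow with the market. For independent, non-identical regular bidders, the answer is exactly $1-1/e$. In every matroid, $\mathsf{poly}(1/\eps)$ sampled value profiles suffice to learn a truthful auction that earns a $(1-1/e-\eps)$-fraction of the optimum, whatever the rank and the number of bidders $n$. A $(1-1/e+\eps)$-fraction requires $\Omega_\eps(n)$ samples, even when a constant number of identical items is for sale. Earlier results placed this threshold between $1/2$ and a constant close to $1$.

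We also find the exact threshold for $\lambda$-regular bidders, for every $\lambda\in(0,1]$. For monotone hazard rate (MHR) bidders the threshold is $1$. For a single item and regular bidders, it lies between $0.632$ and $0.693$.
\end{abstract}

\section{Introduction}

A seller who faces $n$ bidders with independent but distinct value distributions typically knows these distributions only through past value profiles. Two kinds of guarantees are available to her. She can earn nearly all the revenue of {\sf Myerson Auction} \cite{M81}, but then the number of samples must grow linearly with $n$ \cite{CR14,GHZ19}. Or she can use a simple auction and avoid this growth. Jin, Lu and Xiao \cite{JLX19} showed that {\sf Second-Price Auction with Anonymous Reserve} can be learned from $\widetilde O(\eps^{-3})$ samples for any number of regular bidders. That auction, however, may lose more than half of the optimal revenue \cite{JLTX20}, and with $k$ items it may lose a $\Theta(\log k)$ factor \cite{JJLZ22}.

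The best guarantee we know of with a sample size independent of $n$ is $1/2-\eps$. It is due to Dhangwatnotai, Roughgarden and Yan \cite{DRY15}, uses personalized reserves, and holds in all matroids. Cole and Roughgarden \cite{CR14} pointed out that the learning problem changes its nature somewhere between such modest ratios and ratios close to $1$; their lower bound applies above $0.999$. This leaves a basic question.

\begin{quote}
{\em If the seller may use any truthful auction, what fraction of the optimal revenue can she guarantee from a number of samples that is independent of the size of the market?}
\end{quote}

Table~\ref{tbl} gives our answer. For regular bidders in matroid environments, the sample complexity jumps from constant to linear at the ratio $1-1/e$. Moreover, for a fixed number of items and a fixed $\eps$, $\widetilde O(n)$ samples already give a $(1-\eps)$-approximation \cite{GHZ19}. Hence, in terms of $n$, exceeding $1-1/e$ costs essentially as much data as learning {\sf Myerson Auction} itself.

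\begin{table}[h]
\centering
\begin{tabular}{|l||c|c||c|}
\hline
 & \multicolumn{2}{c||}{samples independent of $n$} & $\Omega(n)$ samples needed\\
 & \cite{DRY15} & Theorem~\ref{thm:upper} & Theorems~\ref{thm:lower} and \ref{thm:single}\\
\hline\hline
regular, matroids & $1/2-\eps$ & $1-1/e-\eps$ & $1-1/e+\eps$\\
$\lambda$-regular, matroids & $1/2-\eps$ & $\rho_\lambda-\eps$ & $\rho_\lambda+\eps$\\
MHR, matroids & $1/2-\eps$ & $1-\eps$ & --\\
regular, single item & $1/2-\eps$ & $1-1/e-\eps$ & $e^{-1/e}+\eps$\\
\hline
\end{tabular}
\caption{Learnable fractions of the optimal revenue. The constant $\rho_\lambda$ is defined in Section~\ref{sec:prob}. The first two lower bounds hold already for $O(\eps^{-3})$ identical items.}
\label{tbl}
\end{table}

With constantly many samples, the seller never sees the upper tail of a typical bidder. In a large market, all the revenue may come from these tails. She does see the \emph{total} demand of a large group of bidders, and regularity limits how much is lost by treating such a group uniformly. The difficulty is to choose the groups. In a general matroid each bidder faces different competitors, and the competition depends on the auction being learned.

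Our algorithm stores a price for every bidder and every relevant opportunity cost. It repeatedly changes these prices on a set of bidders described by two flats of the matroid, whenever the samples show that this is profitable. The analysis has two parts. \emph{Local optimality} says that, in a typical one of $\mathsf{poly}(1/\eps)$ rounds, no such change helps much under the true distributions. The \emph{revenue guarantee} says that locally optimal prices define an auction with the claimed ratio. To prove it, we interpolate between the true virtual values and the scores used by our auction. Along this path, the bidders who face a given opportunity cost always form, up to a few exceptions, a difference of two flats.

\subsection{Comparison with Previous Approaches}

The dominated empirical distributions of \cite{GHZ19} discard the upper tail of each bidder, which here may be all that matters. The reduction of \cite{JLX19} to the two highest bids keeps the tails, but it is specific to {\sf Anonymous Reserve}. Uniform convergence over all Myerson-type auctions \cite{MR15,DHP16} needs a number of samples that grows with $n$.

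The value of discriminating among small bidders with \emph{known} distributions was studied by Jin and Li. They showed that anonymous pricing is a $(2+O(1/\sqrt k))$-approximation in large $k$-unit markets \cite{JL26a}, and they determined the sharp cost of coarse price discrimination in a large-market limit \cite{JL26b}. Our Lemma~\ref{lem:pool} is a demand-pooling inequality of the same type, and we claim no priority for its regular case. Our contribution is to show that this one-dimensional loss is the only loss that a constant sample size forces, in every matroid and with no large-market assumption.

Several tools are borrowed. The patching loop follows multi-group learning \cite{TH22,GKR22}, whose potential argument is that of weak regularity \cite{FK99}. We use spans of random subsets as in \cite{K98}, duplicated bidders as in \cite{HR09}, prices modeled on those of Kleinberg and Weinberg \cite{KW12}, and the Moore--Shannon inequality \cite{MS56}. Our hard instances truncate heavy-tailed distributions at random points, an idea from \cite{CR14}. We choose the law of the truncation point so that the bound becomes tight.

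\subsection{Other Related Work}

A single sample gives a $1/4$-approximation for one item and regular bidders \cite{HR09}. For welfare with online arrivals, a single sample gives the optimal ratio $1/2$ in every matroid \cite{ABH26}. Such results do not transfer directly to revenue, because a sample reveals a value and not a virtual value. Feng and Jin \cite{FJ24} extended many results on regular bidders to quasi-regular ones. Our upper bound for regular bidders uses only Fact~\ref{fact:odds}, so it covers that class as well.

\vspace{.1in}
\noindent{\bf Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:alg} presents the algorithm and proves local optimality. Section~\ref{sec:rev} proves the revenue guarantee, and Section~\ref{sec:lower} proves the lower bounds.

\section{Notation and Preliminaries}
\label{sec:prelim}

{\bf Notation.}
We write $(x)_+=\max\{x,0\}$. For vectors, $\vee$ and $\wedge$ are the coordinate-wise maximum and minimum, and $\{w\ge c\}$ abbreviates $\{j\in[n]:w_j\ge c\}$.

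\subsection{Probability}
\label{sec:prob}

The values $v_1,\dots,v_n$ are independent and positive, and $S_j(p)=\Pr[v_j\ge p]$. A \emph{sample} is an independent copy of the whole vector $v$.

For $\lambda\in(0,1]$, bidder $j$ is \emph{$\lambda$-regular} if $S_j^{-\lambda}$ is convex on $\{p\ge0:S_j(p)>0\}$. This allows an atom at the top of the support, and it is preserved by \emph{capping}, that is, replacing $v_j$ with $\min\{v_j,u\}$. The case $\lambda=1$ is regularity, and every $\lambda$-regular bidder is regular. Bidder $j$ is MHR if $-\ln S_j$ is convex on the same set, in which case $j$ is $\lambda$-regular for every $\lambda$. Since $S_j(0)=1$, convexity gives the following.

\begin{fact}\label{fact:odds}
If bidder $j$ is $\lambda$-regular, then $(S_j(p)^{-\lambda}-1)/p\in[0,\infty]$ is non-decreasing in $p>0$.
\end{fact}

\noindent{\bf The Threshold.}
For $\rho\in(0,1)$ and $x>1$, define
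\[
g_\rho(x)=(\rho x-1)x^{-1/\lambda},\qquad
h(x)=\min_{1<y\le x}\frac{y^{1/\lambda}}{y-1},\qquad
\Psi(\rho)=\int_{1/\rho}^\infty (g_\rho'(x))_+\,h(x)\,dx.
\]
Let $\rho_\lambda$ be the smallest root of $\Psi(\rho)=1$ in $(1-\lambda,1)$. For $\lambda=1$ we have $g_\rho'(x)=x^{-2}$ and $h(x)=x/(x-1)$. Thus $\Psi(\rho)=-\ln(1-\rho)$ and
\[
\rho_1=1-1/e.
\]
For $\lambda<1$, the function $g_\rho$ increases up to $1/((1-\lambda)\rho)$ and then decreases, and $h$ is constant beyond $1/(1-\lambda)$. A root exists because $\Psi$ is continuous, $\Psi(1-\lambda)=(1-\lambda)^{1/\lambda}<1$, and $\Psi(\rho)\to\infty$ as $\rho\to1$. For example, $\rho_{1/2}\approx0.859$.

\subsection{Matroid Auctions}

The winners must form an independent set of a known matroid on $[n]$, which we may assume has no loops. Selling $k$ identical items corresponds to the uniform matroid of rank $k$. For weights $w\ge0$, the maximum weight of an independent set is
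\[
W(w)=\int_0^\infty\rk\{w\ge c\}\,dc.
\]
Let $\tau_j(w)$ be the largest $c>0$ with $j\in\spn(\{w\ge c\}-j)$, or $0$ if there is none. It is non-decreasing in $w$ and does not depend on $w_j$. By the greedy algorithm, the set $\{j:w_j>\tau_j(w)\}$ is independent, and
\begin{equation}\label{eq:marginal}
W(w)=W(0,w_{-j})+(w_j-\tau_j(w))_+.
\end{equation}
The \emph{closure} of $w$ is $\overline w=w\vee\tau(w)$. It satisfies $\{\overline w\ge c\}=\spn\{w\ge c\}$ for $c>0$.

An auction is \emph{truthful} if it is dominant-strategy incentive compatible and individually rational, in expectation over its own coins. Let $\OPT$ be the supremum of the expected revenue over truthful auctions. For regular bidders it is finite, since $pS_j(p)$ is bounded by Fact~\ref{fact:odds}.

\begin{fact}[\cite{M81}]\label{fact:myerson}
In a truthful auction, once $v_{-j}$ is fixed, the allocation of bidder $j$ is that of a lottery over posted prices, and she pays at most what that lottery charges. For bounded values, the positive parts $\varphi_j=\varphi_j(v_j)\in[0,v_j]$ of the ironed virtual values satisfy
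\[
\OPT=\E W(\varphi)\qquad\text{and}\qquad \E(\varphi_j-c)_+=\sup_p\,(p-c)_+S_j(p)\quad\text{for all }c\ge0,
\]
and Bayesian incentive compatible auctions earn no more than $\OPT$.
\end{fact}

For unbounded values, $\OPT$ is at most the limit of the optimal revenues of the instances capped at $U$, as $U\to\infty$.\footnote{Take an auction with interim allocation rules $x_j$, and run it on the capped instance after redrawing each value equal to $U$ from its tail. With the corresponding interim payments this earns at least $\sum_j\int_{[0,U)}pS_j(p)\,dx_j(p)$. Now apply monotone convergence.}
The next fact follows from \eqref{eq:marginal} by differentiating a multilinear function.

\begin{fact}[Interpolation]\label{fact:interp}
Let $X$ and $Y$ be bounded non-negative random vectors such that the pairs $(X_j,Y_j)$ are independent. Independently for each $j$, let $Z^t_j$ equal $Y_j$ with probability $t$ and $X_j$ otherwise. Then
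\[
\frac{d}{dt}\E W(Z^t)=\sum_j\E\big[(Y_j-\tau_j(Z^t))_+-(X_j-\tau_j(Z^t))_+\big],
\]
and $\tau_j(Z^t)$ is independent of $(X_j,Y_j)$.
\end{fact}

\section{Empirical Algorithm}
\label{sec:alg}

Let $1/\eps\ge12$ be an integer, let $\alpha=1+\eps$, and let $G=\{\alpha^i:i\in\mathbb Z\}$. We write $\lfloor\cdot\rfloor_G$ and $\lceil\cdot\rceil_G$ for rounding to $G\cup\{0\}$. If all coordinates of $w$ lie in $G\cup\{0\}$, then
\begin{equation}\label{eq:grid}
\sum_{c\in G}c\cdot\rk\{w\ge c\}=\frac{\alpha}{\eps}\,W(w).
\end{equation}
Let $H=\alpha^J=\lceil\eps^{-4}\rceil_G$, so that $J\le\eps^{-2}$. The remaining parameters are
\[
\beta=(\lambda\eps)^{1/\lambda},\qquad \gamma=\beta\eps^6,\qquad T=\eps^{-10},\qquad m_0=\lceil 50\,\beta^{-1}\eps^{-20}\ln(1/\eps)\rceil.
\]

\noindent{\bf Windows.}
Draw $L$ uniformly from $\{2,\dots,\eps^{-2}+1\}$, and take samples $v^1,\dots,v^L$. Obtain $z^s$ from $v^s$ by keeping each coordinate independently with probability $\eps$ and setting the others to zero. Put
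\[
\theta=\overline{v^1}\wedge\overline{v^2},\qquad
b=\big\lfloor\overline{z^1}\wedge\dots\wedge\overline{z^L}\big\rfloor_G,\qquad
u=\lceil\theta/\eps^3\rceil_G,\qquad
\ell=b\vee(u/H).
\]
Informally, $b_j$ is what the seller can obtain for the place of bidder $j$ from a random $\eps$-fraction of the market, and prices above $u_j$ are unnecessary. Since $b\le\theta$, we have $0<\ell_j<u_j$. The \emph{levels} of bidder $j$ are the at most $J$ elements of $C_j=G\cap[\ell_j,u_j)$. Let $N_c=\{j:c\in C_j\}$. Unless stated otherwise, sums over $c$ range over the levels with $N_c\neq\emptyset$.

\vspace{.1in}
\noindent{\bf Tables and Patches.}
A price is \emph{admissible} for $(j,c)$ if it lies in $G\cap(c,u_j]$. Such a price is at most $Hc$. A \emph{table} $P$ specifies an admissible price $p_j(c)$ for every $j$ and every $c\in C_j$. It is \emph{sorted} if each $p_j(\cdot)$ is non-decreasing. The \emph{profit} of price $p$ at cost $c$ is
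\[
\pi_j(p,c)=(p-c)S_j(p).
\]
At level $c$ there are $J+2$ \emph{rules}, each proposing an admissible price for every $j\in N_c$.
\begin{itemize}
\item For each $q\in G\cap(c,Hc]$, the \emph{uniform rule} $q$ proposes $\min\{q,u_j\}$.
\item The \emph{upper rule} proposes $p_j(\alpha c)$ if $\alpha c\in C_j$, and $p_j(c)$ otherwise.
\item The \emph{lower rule} proposes $\max\{p_j(c/\alpha),\alpha c\}$ if $c/\alpha\in C_j$, and $p_j(c)$ otherwise.
\end{itemize}
A \emph{patch} $\omega$ at level $c$ consists of a rule, two sets $B,B'\subseteq[n]$, and a set $D\subseteq N_c$ with an admissible price for each of its members. It changes only level $c$. The bidders in $D$ receive their named prices, the other bidders of $N_c$ in $\spn B\setminus\spn B'$ follow the rule, and all others keep their prices.

The \emph{size} of the patch is $|\omega|=|B|+|B'|+|D|$. Its \emph{gain}, $\mathrm{gain}(\omega)$, is the resulting increase of $\sum_{j\in N_c}\pi_j(p_j(c),c)$. The empirical gain $\widehat{\mathrm{gain}}(\omega)$ is defined in the same way, with each $S_j$ replaced by its empirical counterpart.

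\begin{algorithm}[H]
\caption{Empirical Patching}\label{alg}
\begin{algorithmic}[1]
\State Compute $b,\ell,u$. Let $P^0$ be the table with $p_j(c)=u_j$ everywhere.
\For{$t=1,\dots,T$}
\State Take $m_0$ new samples.
\State At each level $c$, find a patch $\omega$ of $P^{t-1}$ that maximizes $\widehat{\mathrm{gain}}(\omega)-\gamma c|\omega|$.
\State Apply all these patches, sort each bidder's prices, and call the result $P^t$.
\EndFor
\State \Return the auction below for $P=P^t$, where $t$ is uniform in $\{0,\dots,T-1\}$.
\end{algorithmic}
\end{algorithm}

Sorting preserves admissibility, because the $i$ highest levels of a bidder carry $i$ prices that exceed her $i$-th highest level.

\vspace{.1in}
\noindent{\bf The Auction.}
The \emph{score} $y_j$ of bidder $j$ is the largest $c\in C_j$ with $v_j\ge p_j(c)$, or $0$ if there is none. Put each bidder in a set $Q$ independently with probability $\eps$, and draw independent uniform priorities $\eta_j\in[0,1]$.
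\begin{itemize}
\item \emph{Phase 1.} Let $w_j=\ell_j$ for $j\in Q$ and $w_j=\max\{\ell_j,y_j\}$ for $j\notin Q$. Let $I$ be the greedy basis for the decreasing lexicographic order of $(w_j,\eta_j)$. The bidders in $A=\{j\in I\setminus Q:y_j>0\}$ win and pay their threshold bids.
\item \emph{Phase 2.} Visit the bidders of $Q$ in a fixed order. Let $A'$ be the current set of winners, initially $A$. If $j\notin\spn A'$, offer her the largest price $c>0$ with $j\in\spn(A'\cup\{b\ge c\})$, or the price $0$ if there is none.
\end{itemize}
Each bidder faces a price that does not depend on her own bid. So the auction is feasible and truthful for every outcome of its coins.

\begin{theorem}\label{thm:upper}
In every matroid with $\lambda$-regular bidders, Algorithm~\ref{alg} earns at least $(\rho_\lambda-113\eps)\OPT$ in expectation over the samples, the coins and the values. Consequently, for every $n$, the following guarantees are achievable.
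\begin{enumerate}
\item $(1-1/e-\eps)\OPT$ from $O(\eps^{-31}\ln\eps^{-1})$ samples, for regular bidders.
\item $(\rho_\lambda-\eps)\OPT$ from $O_\lambda(\eps^{-30-1/\lambda}\ln\eps^{-1})$ samples, for $\lambda$-regular bidders.
\item $(1-\eps)\OPT$ from $\exp(O(\eps^{-1}\ln\eps^{-1}))$ samples, for MHR bidders.
\end{enumerate}
\end{theorem}

Every output has expected revenue in $[0,\OPT]$. By Hoeffding's inequality, a uniform mixture of $O(\eps^{-2}\ln\delta^{-1})$ independent outputs therefore attains these guarantees, up to a further $\eps$, with confidence $1-\delta$. The exponential dependence in Item~3 is unavoidable: for MHR bidders, $n$ samples can lose an $\Omega(1/\ln n)$ fraction of the optimum \cite[Section~5]{CR14}.

\vspace{.1in}
\noindent{\bf Analysis via Local Optimality.}
For the rest of this section, fix $b,\ell,u$. We measure errors against the \emph{volume}
\[
V=\sum_c c\,(\Lambda_c+r_c),\qquad\text{where}\quad \Lambda_c=\sum_{j\in N_c}S_j(\alpha c)\quad\text{and}\quad r_c=\rk\{u\ge c\}.
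\]
The first lemma, proved in Appendix~\ref{app}, says that all gains are estimated well, with no dependence on $n$.

\begin{lemma}\label{lem:conc}
Fix a table and a level $c$. With $m_0$ new samples, the quantity
\[
\mathrm{Err}_c=\max_\omega\big\{|\widehat{\mathrm{gain}}(\omega)-\mathrm{gain}(\omega)|-\gamma c|\omega|\big\}
\]
has expectation at most $3\eps^6c\,(\Lambda_c+r_c)$.
\end{lemma}

Let $\Gamma_c(P)=\max_\omega\{\mathrm{gain}(\omega)-2\gamma c|\omega|\}$, where $\omega$ ranges over the patches of $P$ at level $c$. The empty patch shows that $\Gamma_c(P)\ge0$. For the output table $P$, define
\[
\Delta_c=\Gamma_c(P)+2\gamma c\,(4r_c+\Lambda_c/\beta),\qquad \Delta=\sum_c\Delta_c.
\]

\begin{lemma}\label{lem:local}
$\E[\Delta\mid b,\ell,u]\le16\eps^6V$.
\end{lemma}

\begin{proof}
The potential $\Phi=\sum_c\sum_{j\in N_c}\pi_j(p_j(c),c)$ lies in $[0,HV]$, since an admissible price has profit at most $Hc\,S_j(\alpha c)$.

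Sorting does not decrease $\Phi$. Indeed, it leaves $\sum_c p_j(c)S_j(p_j(c))$ unchanged. By the rearrangement inequality it minimizes $\sum_c cS_j(p_j(c))$, because $S_j$ is non-increasing.

Let $\omega^*$ be the patch chosen at level $c$ in round $t$. For every patch $\omega$ at that level,
\begin{align*}
\mathrm{gain}(\omega^*)
&\ge\widehat{\mathrm{gain}}(\omega^*)-\gamma c|\omega^*|-\mathrm{Err}_c\\
&\ge\widehat{\mathrm{gain}}(\omega)-\gamma c|\omega|-\mathrm{Err}_c
\ \ge\ \mathrm{gain}(\omega)-2\gamma c|\omega|-2\mathrm{Err}_c.
\end{align*}
By Lemma~\ref{lem:conc}, round $t$ thus increases $\E\Phi$ by at least $\E\sum_c\Gamma_c(P^{t-1})-6\eps^6V$. Averaging over the rounds gives
\[
\E\sum_c\Gamma_c(P)\le HV/T+6\eps^6V\le8\eps^6V.
\]
The other terms of $\Delta$ sum to at most $8\eps^6V$, since $\gamma\le\gamma/\beta=\eps^6$.
\end{proof}

Call a set $K\subseteq N_c$ \emph{$c$-simple} if, for some $B,B'\subseteq\{u\ge c\}$, it differs from $N_c\cap(\spn B\setminus\spn B')$ in at most $2r_c$ bidders. Note that $\spn B$ contains all of $N_c$ when $B=\{u\ge c\}$. We will recognize simple sets through the following observation, which holds because the bidders it counts belong to every basis of $B$:
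\begin{equation}\label{eq:coloop}
\big|\{j\in\spn B:\ j\notin\spn(B-j)\}\big|\le\rk B.
\end{equation}

\begin{lemma}[Local Optimality]\label{lem:simple}
Let $K$ be $c$-simple. Let $(p_j')_{j\in K}$ be admissible prices that follow a single rule, with at most $\Lambda_c/\beta$ exceptions. Then
\[
\sum_{j\in K}\big(\pi_j(p'_j,c)-\pi_j(p_j(c),c)\big)\le\Delta_c.
\]
\end{lemma}

\begin{proof}
Replace $B$ and $B'$ by bases of them. Let $D$ contain the exceptions and the at most $2r_c$ bidders on which the two sets differ. Name the price $p'_j$ for $j\in D\cap K$ and the current price for $j\in D\setminus K$. This patch has size at most $4r_c+\Lambda_c/\beta$, and its gain is the left-hand side.
\end{proof}

\section{Revenue Guarantee}
\label{sec:rev}

We first show that the windows have small volume and lose little revenue. We then compare the revenue of our auction with the scores, and the scores with the virtual values.

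\subsection{Windows}

\begin{lemma}\label{lem:window}
Let $z$ be an independent copy of $z^1$, and let $b'=b\wedge\lfloor\overline z\rfloor_G$. Then:
\begin{enumerate}
\item $\E W(\theta)\le2\,\OPT$, and hence $\E W(u)/H\le3\eps\,\OPT$.
\item $\E[W(b)-W(b')]\le2\eps^2\,\OPT$.
\item $\E V\le2\eps^{-5}\,\OPT$, and hence $\E\Delta\le32\eps\,\OPT$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Item 1.} Submodularity gives $\rk(\spn B\cap\spn B')\le\rk B+\rk B'-\rk(B\cup B')$. Apply this to $\{v^1\ge c\}$ and $\{v^2\ge c\}$, and integrate over $c$:
\[
W(\theta)\le W(v^1)+W(v^2)-W^*,\qquad\text{where } W^*=W(v^1\vee v^2).
\]
Run the VCG auction with two parallel copies of each bidder, having values $v^1$ and $v^2$. Its welfare is $W^*$, and the utility of each bidder is her marginal contribution to the welfare. The optimal welfare is submodular in the set of participants. So the utilities of the first copies sum to at most $W^*-W(v^2)$, and those of the second copies to at most $W^*-W(v^1)$. The revenue is therefore at least $W(\theta)$.

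Each half of this market pays at most $\OPT$ in expectation, because simulating the other half gives a truthful auction for the original instance. This proves the first claim. The second follows from $u/H\le\alpha\eps\theta$.

{\bf Item 2.} Write $b^{(i)}=\lfloor\overline{z^1}\wedge\dots\wedge\overline{z^i}\rfloor_G$. The pair $(b,b')$ is distributed as $(b^{(L)},b^{(L+1)})$. The average over the $\eps^{-2}$ values of $L$ telescopes to at most $\eps^2\E W(b^{(2)})\le\eps^2\E W(\theta)$.

{\bf Item 3.} Let $a_j(z)=\sup\{pS_j(p):p\in G,\ p>\tau_j(z)\}$. Consider the auction that keeps each bidder with probability $\eps$, lets $z$ be the vector of kept values, and offers each kept bidder $j$ a nearly optimal price in this supremum. All bidders who accept have $z_j>\tau_j(z)$, so the auction is feasible. It is also truthful, and therefore $\eps\sum_j\E a_j(z)\le\OPT$.

If $c\in C_j$, then $c\ge b_j$, so $\alpha c>\tau_j(z^s)$ for some $s\le L$. Thus $cS_j(\alpha c)\le\sum_{s\le L}a_j(z^s)$, and
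\[
\E\sum_c c\Lambda_c\le J\cdot\E[L]\cdot\OPT/\eps\le\eps^{-5}\,\OPT.
\]
By \eqref{eq:grid} and Item~1, $\E\sum_c cr_c\le\alpha^2\eps^{-4}\E W(\theta)\le\eps^{-5}\,\OPT$. The bound on $\E\Delta$ now follows from Lemma~\ref{lem:local}.
\end{proof}

Next we show that regularity makes the competition faced by a bidder concentrate around one scale. Let $\mu_j>0$ be a median of $\overline v_j$.

\begin{lemma}\label{lem:median}
For every $t>1$, both $\Pr[\overline v_j<\mu_j/t]$ and $\Pr[\overline v_j\ge t\mu_j]$ are at most $1/t$.
\end{lemma}

\begin{proof}
The \emph{odds} of a probability $q$ are $q/(1-q)$. Fix $0<p<p'$. By Fact~\ref{fact:odds} with $\lambda=1$, the odds of $S_i(p)$ are at least $p'/p$ times the odds of $S_i(p')$.

Let $q_i(s)$ have $e^s$ times the odds of $S_i(p')$. Let $f(s)$ be the probability that $j$ is spanned by a random set containing each $i$ independently with probability $q_i(s)$. Since $q_i'=q_i(1-q_i)$,
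\[
f'(s)=\sum_i q_i(1-q_i)\Pr[i\text{ is pivotal}]\ge f(s)(1-f(s)),
\]
where the last step is the Efron--Stein inequality. So the odds of $f(s)$ are at least $e^s$ times those of $f(0)$. Taking $s=\ln(p'/p)$ shows that the odds of $\Pr[\overline v_j\ge p]$ are at least $p'/p$ times those of $\Pr[\overline v_j\ge p']$.

The first claim is the case $(p,p')=(\mu_j/t,\mu_j)$. For the second, take $p'=t\mu_j$ and let $p$ decrease to $\mu_j$.
\end{proof}

\begin{lemma}[Revenue Loss]\label{lem:cap}
Let $u^0_j=\mu_j/\eps^2$, and let $\varphi^0$ be the vector of Fact~\ref{fact:myerson} for the instance capped at $u^0$. Then $\Pr[u_j<u_j^0]\le2\eps$ for every $j$, and $\E W(\varphi^0)\ge(1-4\eps)\OPT$.
\end{lemma}

\begin{proof}
If $u_j<u^0_j$ then $\theta_j<\eps\mu_j$, which has probability at most $2\eps$ by Lemma~\ref{lem:median}.

Fix $U\ge\max_j u^0_j$, and let $\varphi^U$ correspond to the instance capped at $U$. Write $\Pi^0_j(c)=\E(\varphi^0_j-c)_+$ and $\Pi^U_j(c)=\E(\varphi^U_j-c)_+$. By Fact~\ref{fact:myerson}, $\Pi^0_j\le\Pi^U_j$. Lemma~\ref{lem:median} gives $S_j(u^0_j)\le\eps^2$. So for $c\le\eps u^0_j$ and $p>u_j^0$, Fact~\ref{fact:odds} yields
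\[
(p-c)S_j(p)\le\frac{pS_j(p)}{1-S_j(p)}\le\frac{u^0_jS_j(u^0_j)}{1-\eps^2}\le\frac{(u_j^0-c)S_j(u^0_j)}{1-2\eps}.
\]
Hence $\Pi^0_j(c)\ge(1-2\eps)\Pi^U_j(c)$ whenever $c\le\eps u_j^0=\mu_j/\eps$.

Apply Fact~\ref{fact:interp} with $X=\varphi^U$ and $Y=\varphi^0$, and write $\tau_j=\tau_j(Z^t)$. Since $Z^t\le v$, Lemma~\ref{lem:median} gives $\Pr[\tau_j\le\mu_j/\eps]\ge1-\eps$. The indicator of this event and $\Pi^U_j(\tau_j)$ are both non-increasing in $\tau_j$, so they are positively correlated. Thus $\E\Pi_j^0(\tau_j)\ge(1-3\eps)\E\Pi_j^U(\tau_j)$, and
\begin{align*}
\frac d{dt}\E W(Z^t)
&\ge-4\eps\sum_j\E\Pi^0_j(\tau_j) &&\text{(as $\eps\le1/12$)}\\
&\ge-4\eps\sum_j\E(Z^t_j-\tau_j)_+ &&\text{(as $\Pi_j^0\le\Pi_j^U$)}\\
&\ge-4\eps\,\E W(Z^t). &&\text{($\{j:Z^t_j>\tau_j\}$ is independent)}
\end{align*}
So $\E W(\varphi^0)\ge e^{-4\eps}\E W(\varphi^U)$. Let $U\to\infty$.
\end{proof}

\subsection{Revenue versus Scores}

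In this subsection and the next, $b,\ell,u$ and the sorted table $P$ are fixed.

\begin{lemma}\label{lem:phase1}
The expected revenue of Phase~1 is at least $\E\sum_{j\in A}y_j-\Delta$.
\end{lemma}

\begin{proof}
For $c\in C_j$, let $x_j(c)$ be the probability that $j$ wins, given that $j\notin Q$ and that she bids so as to have score $c$. Let $s_j(c)=S_j(p_j(c))$ and $R_j(c)=p_j(c)s_j(c)$. As the table is sorted, $s_j(c)=\Pr[y_j\ge c]$. Set $s_j(u_j)=R_j(u_j)=0$ and $x_j(\ell_j/\alpha)=0$.

Given $j\notin Q$, her threshold level is $c$ with probability $x_j(c)-x_j(c/\alpha)$, and she then faces the price $p_j(c)$. Summing by parts, her expected payment is $\sum_{c\in C_j}x_j(c)(R_j(c)-R_j(\alpha c))$. Her expected contribution to $\sum_{i\in A}y_i$ is $\sum_{c\in C_j}x_j(c)\,c\,(s_j(c)-s_j(\alpha c))$. The contribution minus the payment is
\[
\sum_{c\in C_j}x_j(c)\big[R_j(\alpha c)-cs_j(\alpha c)-\pi_j(p_j(c),c)\big]\le\sum_{c\in C_j}x_j(c)\,d_j(c),
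\]
where $d_j(c)$ is the change in her profit at level $c$ under the upper rule. Indeed, the bracket equals $d_j(c)$ except at her highest level, where it is at most $0=d_j(c)$.

Fix $c$. Draw an independent uniform $\eta\in[0,1]$, and put
\[
B'=\{i:(w_i,\eta_i)>(c,\eta)\},\qquad K=\{j\in N_c:j\notin\spn(B'-j)\}.
\]
Then $x_j(c)=\Pr[j\in K]$. We have $B'\subseteq\{u\ge c\}$, and by \eqref{eq:coloop} the set $K$ differs from $N_c\setminus\spn B'$ in at most $r_c$ bidders. So $K$ is always $c$-simple, and Lemma~\ref{lem:simple} gives
\[
\sum_{j\in N_c}x_j(c)d_j(c)=\E\sum_{j\in K}d_j(c)\le\Delta_c.
\]
Sum over $c$ and multiply by $\Pr[j\notin Q]=1-\eps$.
\end{proof}

\begin{lemma}\label{lem:phase2}
Let $z$ equal $v$ on $Q$ and $0$ elsewhere, and let $b'=b\wedge\lfloor\overline z\rfloor_G$. The revenue of Phase~2 is always at least
\[
\sum_{j\in I\setminus A}b_j-\frac\alpha\eps\big(W(b)-W(b')\big).
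\]
\end{lemma}

\begin{proof}
Write $B_c=\{b\ge c\}$ and $B'_c=\{b'\ge c\}$. For an independent set $A'$, let
\[
f(A')=\int_0^\infty\big(\rk(A'\cup B_c)-\rk A'\big)\,dc.
\]
This is the largest $b$-weight that can be added to $A'$ while preserving independence, so $f(A)\ge\sum_{j\in I\setminus A}b_j$. The price offered to $j$ is exactly $f(A')-f(A'+j)$. Hence the revenue is $f(A)-f(A^*)$, where $A^*$ is the final set of winners.

Fix $c\in G$. A bidder $j\in Q$ with $v_j\ge c$ either lies in $\spn A^*$ or has refused a price of at least $\alpha c$. In both cases $j\in\spn(A^*\cup B_{\alpha c})$. Therefore $B'_c\subseteq\spn\{z\ge c\}\subseteq\spn(A^*\cup B_{\alpha c})$, and
\begin{align*}
f(A^*)&=\sum_{c\in G}c\,\big(\rk(A^*\cup B_c)-\rk(A^*\cup B_{\alpha c})\big)&&\text{(greedy algorithm)}\\
&=\sum_{c\in G}c\,\big(\rk(A^*\cup B_c)-\rk(A^*\cup B_{\alpha c}\cup B'_c)\big)\\
&\le\sum_{c\in G}c\,(\rk B_c-\rk B'_c).&&\text{(submodularity, $B'_c\subseteq B_c$)}
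\end{align*}
Equation~\eqref{eq:grid} completes the proof.
\end{proof}

\subsection{Scores versus Virtual Values}

Write $\rho=\rho_\lambda$. The following lemma is the only step that loses more than $O(\eps)$.

\begin{lemma}[Pooling]\label{lem:pool}
Let $c>0$, and let $K$ be a set of $\lambda$-regular bidders with $S_j(c)\le\beta$. Then
\[
(1-\eps)\sum_{j\in K}\sup_p\,(\rho p-c)_+S_j(p)\le\sup_{p>c}\,(p-c)\sum_{j\in K}S_j(p).
\]
\end{lemma}

\begin{proof}
Scale so that $c=1$, and call the right-hand side $\Pi$. For $x\ge1$, let
\[
f_j(x)=\frac{x^{1/\lambda}S_j(x)}{(1-S_j(x)^\lambda)^{1/\lambda}}.
\]
This function is non-increasing by Fact~\ref{fact:odds}. Its denominator lies between $(1-\lambda\eps)^{1/\lambda}\ge1-\eps$ and $1$. So for $1<y\le x$,
\[
(1-\eps)\sum_{j}f_j(x)\le(1-\eps)\sum_{j}f_j(y)\le y^{1/\lambda}\sum_jS_j(y)\le\frac{y^{1/\lambda}}{y-1}\,\Pi.
\]
That is, $(1-\eps)\sum_jf_j(x)\le\Pi h(x)$. On the other hand, $g_\rho(1/\rho)=0$, so for every $p\ge1/\rho$,
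\[
(\rho p-1)S_j(p)\le g_\rho(p)f_j(p)\le\int_{1/\rho}^\infty(g'_\rho(x))_+f_j(x)\,dx.
\]
Summing over $j$ bounds the left-hand side of the lemma by $\Pi\cdot\Psi(\rho)=\Pi$.
\end{proof}

Let $\rho'=(1-\eps)\rho/\alpha$. Define $X_j=\lfloor\rho'\varphi^0_j\rfloor_G$ if $u_j\ge u_j^0$, and $X_j=0$ otherwise. Then $X_j\le u_j$, and Fact~\ref{fact:myerson} gives
\begin{equation}\label{eq:X}
\chi_j(c):=\E(X_j-c)_+\le\sup_{p\le u_j}\,(\rho'p-c)_+S_j(p).
\end{equation}

\begin{lemma}\label{lem:compare}
$\E W(\ell\vee\alpha y)\ge\E W(X)-2\Delta$.
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:interp} to the vectors $\ell\vee X$ and $\ell\vee\alpha y$. The coordinates of both lie in $G$, between those of $\ell$ and $u$. Put
\[
\kappa_j=\max\{\ell_j,\tau_j(Z^t)\}\in G,\qquad \psi_j(c)=\E(\alpha y_j-c)_+.
\]
Since $(\max\{\ell_j,x\}-\tau_j)_+=(\ell_j-\tau_j)_+ +(x-\kappa_j)_+$, the derivative in Fact~\ref{fact:interp} equals $\E\sum_j(\psi_j(\kappa_j)-\chi_j(\kappa_j))$. It thus suffices to prove, for each realization $Z$ of $Z^t$, that
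\begin{equation}\label{eq:goal}
\sum_j\chi_j(\kappa_j)\ \le\ \sum_j\pi_j(p_j(\kappa_j),\kappa_j)+\Delta\ \le\ \sum_j\psi_j(\kappa_j)+2\Delta.
\end{equation}
Here we omit the bidders with $\kappa_j\ge u_j$, for whom $\chi_j(\kappa_j)=\psi_j(\kappa_j)=0$.

For every $c\in G$, the inequalities $\ell\le Z\le u$ imply $\{Z\ge c\}\subseteq\{u\ge c\}$ and
\[
\{j:j\in\spn(\{Z\ge c\}-j)\}\ \subseteq\ \{\kappa\ge c\}\ \subseteq\ \spn\{Z\ge c\}.
\]
By \eqref{eq:coloop}, applied at $c$ and at $\alpha c$, both $K_c=\{j\in N_c:\kappa_j=c\}$ and $K_c^-=\{j\in N_c:\kappa_j<c\}$ are $c$-simple.

\vspace{.1in}
\noindent{\bf First Inequality of \eqref{eq:goal}.}
Fix $c$. Call $j\in K_c$ \emph{heavy} if $S_j(\alpha c)>\beta$, and \emph{light} otherwise. There are at most $\Lambda_c/\beta$ heavy bidders. If $p\le u_j$ and $\rho'p>c$, then $\lfloor p\rfloor_G\ge\rho'p$ is admissible and has profit at least $(\rho'p-c)S_j(p)$. By \eqref{eq:X}, each heavy bidder thus has an admissible price with profit at least $\chi_j(c)$.

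For the light bidders, let $S^u_j(p)=S_j(p)\mathbf 1(p\le u_j)$, which describes the distribution capped at $u_j$. Then
\begin{align*}
\sum_{j\text{ light}}\chi_j(c)
&\le\frac{1-\eps}{\alpha}\sum_{j\text{ light}}\sup_p\,(\rho p-\alpha c)_+S^u_j(p)&&\text{(by \eqref{eq:X})}\\
&\le\sup_{p>\alpha c}\,(p/\alpha-c)\sum_{j\text{ light}}S^u_j(p)&&\text{(Lemma~\ref{lem:pool} at cost $\alpha c$)}\\
&\le\max_{q\in G\cap(c,Hc]}\ \sum_{j\text{ light}}\pi_j(\min\{q,u_j\},c).&&\text{(take $q=\lfloor p\rfloor_G$; $u_j\le Hc$)}
\end{align*}
Apply Lemma~\ref{lem:simple} to $K_c$ with the best uniform rule, treating the heavy bidders as exceptions. This gives $\sum_{j\in K_c}\chi_j(c)\le\sum_{j\in K_c}\pi_j(p_j(c),c)+\Delta_c$. Now sum over $c$.

\vspace{.1in}
\noindent{\bf Second Inequality of \eqref{eq:goal}.}
For $c\in G\cap(\kappa_j,u_j]$, sortedness gives
\[
\pi_j(p_j(c/\alpha),c/\alpha)=\pi_j(p_j(c/\alpha),c)+(c-c/\alpha)\Pr[\alpha y_j\ge c].
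\]
Sum this over $c$. The last terms add up to $\psi_j(\kappa_j)$. Also $p_j(u_j/\alpha)=u_j$ and $\pi_j(u_j,u_j)=0$. Hence
\[
\pi_j(p_j(\kappa_j),\kappa_j)=\psi_j(\kappa_j)+\sum_{c\in C_j,\ c>\kappa_j}\big[\pi_j(p_j(c/\alpha),c)-\pi_j(p_j(c),c)\big].
\]
The lower rule proposes $p_j(c/\alpha)$ unless this price equals $c$, in which case its profit is zero. So each bracket is at most the change in profit under the lower rule. After summing over $j$, the brackets at level $c$ are those of the bidders in $K_c^-$. By Lemma~\ref{lem:simple}, they total at most $\Delta_c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We now take expectations over all the randomness. We have $w_j=y_j$ on $A$ and $w_j=\ell_j\le b_j+u_j/H$ on $I\setminus A$. Thus
\[
W(w)\le\sum_{j\in A}y_j+\sum_{j\in I\setminus A}b_j+W(u)/H.
\]
The vector $z$ of Lemma~\ref{lem:phase2} is an independent copy of $z^1$. So the expected revenue satisfies
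\begin{align*}
\mathrm{Rev}
&\ge\E W(w)-\E\Delta-6\eps\,\OPT&&\text{(Lemmas~\ref{lem:window}, \ref{lem:phase1}, \ref{lem:phase2})}\\
&\ge\frac{1-\eps}{\alpha}\E W(\ell\vee\alpha y)-\E\Delta-6\eps\,\OPT&&\text{(as $\Pr[j\notin Q]=1-\eps$)}\\
&\ge\frac{1-\eps}{\alpha}\E W(X)-3\E\Delta-6\eps\,\OPT.&&\text{(Lemma~\ref{lem:compare})}
\end{align*}
The vector $\varphi^0$ is independent of $u$. Evaluating $X$ on a maximum-weight basis for $\varphi^0$ and using Lemma~\ref{lem:cap}, we obtain
\[
\E W(X)\ge\frac{\rho'}{\alpha}(1-2\eps)(1-4\eps)\,\OPT.
\]
Together with $\E\Delta\le32\eps\,\OPT$, this gives
\[
\mathrm{Rev}\ge\big((1-11\eps)\rho-102\eps\big)\OPT\ge(\rho-113\eps)\OPT.
\]
The algorithm uses $L+Tm_0=O(\beta^{-1}\eps^{-30}\ln\eps^{-1})$ samples. Rescaling $\eps$ yields Items~1 and~2. For Item~3, first take $\lambda=\eps$, so that $\rho_\lambda>1-\eps$ and $\beta^{-1}=\eps^{-2/\eps}$, and then rescale. \qed

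\section{Lower Bounds}
\label{sec:lower}

Both lower bounds use the same random instance. Fix $a\in(0,1]$, draw i.i.d.\ caps $\xi_j\ge x_0\ge1$, and let
\begin{equation}\label{eq:hard}
S_j(p)=\min\{1,\,ap^{-1/\lambda}\}\cdot\mathbf 1(p\le\xi_j).
\end{equation}
These bidders are $\lambda$-regular. Call a bidder \emph{exposed} if one of her $m$ sampled values is at least $x_0$. This has probability at most $ma$.

Given the samples, the pairs $(\xi_j,v_j)$ remain independent across bidders. Moreover, the distribution \eqref{eq:hard} does not depend on $\xi_j$ below $x_0$. So the cap of an unexposed bidder keeps its prior law.

\subsection{Multi-Unit Setting}

\begin{theorem}\label{thm:lower}
For every $\lambda\in(0,1]$ there is a constant $c_\lambda>0$ with the following property. Let $\eps\le1/3$, $k\ge64\eps^{-3}$ and $1\le m\le c_\lambda\eps n/k$. Then every algorithm that maps $m$ samples to a truthful $k$-unit auction has expected revenue less than $(\rho_\lambda+\eps)\OPT$ on some instance with $n$ $\lambda$-regular bidders.
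\end{theorem}

\begin{proof}
Write $\rho=\rho_\lambda$, $\eps'=\eps/4$, $x_0=1/\rho$ and $h_0=h(x_0)\ge1$. Since $\Psi(\rho)=1$, there is a finite $x_1$ such that $g'_\rho\ge0$ on $[x_0,x_1]$ and $\int_{x_0}^{x_1}g'_\rho h\ge1-\eps'$. Let the cap $\xi\in[x_0,x_1]$ satisfy $\Pr[\xi\ge x]=h(x)/h_0$ on this interval. Put
\[
q=h_0\E[\xi^{-1/\lambda}],\qquad \Pi=(1-\eps')k/q,\qquad a=h_0\Pi/n.
\]
The number $q$ is bounded below by a positive constant that depends only on $\lambda$. Indeed, $\xi\le1/((1-\lambda)\rho)$ if $\lambda<1$, and $\Pr[\xi<2]\ge1-2/e$ if $\lambda=1$. So for a small enough $c_\lambda$ we have $mah_0\le\eps'$. In particular, $a\le1$.

\vspace{.1in}
\noindent{\bf The Optimal Revenue.}
A seller who knows the caps can offer each bidder the price $\xi_j$ while supply lasts. Over the caps and the values, the events $v_j=\xi_j$ are independent, and their expected number is $na\E[\xi^{-1/\lambda}]=(1-\eps')k$. By Chebyshev's inequality, a given bidder finds the supply exhausted with probability at most $k/(\eps'k)^2\le\eps'$, independently of her own cap and value. So $\E\OPT\ge(1-\eps')\,na\E[\xi^{1-1/\lambda}]$. Also,
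\[
\rho\cdot na\E[\xi^{1-1/\lambda}]=na\E[g_\rho(\xi)]+(1-\eps')k=\Pi\int_{x_0}^{x_1}g'_\rho h+(1-\eps')k.
\]
Hence $\E\OPT\ge(1-\eps')^2(k+\Pi)/\rho$.

\vspace{.1in}
\noindent{\bf The Learned Revenue.}
Fix the samples. At most $k$ items are sold, so by Fact~\ref{fact:myerson} any truthful auction earns at most
\[
k+\sum_j\sup_{p>1}\,(p-1)\Pr[v_j\ge p\mid\text{samples}].
\]
For all $p>1$ we have $\Pr[\xi\ge p]\le h(p)/h_0$ and $h(p)\le p^{1/\lambda}/(p-1)$. So an unexposed bidder contributes at most $a/h_0=\Pi/n$ to the sum. An exposed bidder contributes at most $a$. The expected revenue is thus at most
\[
k+\Pi+nma^2\le(1+\eps')(k+\Pi).
\]
On some realization of the caps, the ratio is therefore at most $\rho(1+\eps')/(1-\eps')^2<\rho+\eps$.
\end{proof}

\subsection{Single-Item Setting}

\begin{theorem}\label{thm:single}
For every $\eps>0$ there is a constant $c>0$ such that, for all large $n$, no algorithm with $m\le cn$ samples guarantees an expected revenue of $(e^{-1/e}+\eps)\OPT$ for a single item and $n$ regular bidders.
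\end{theorem}

\begin{proof}
Use \eqref{eq:hard} with $\lambda=x_0=1$ and $a=s/n$, where $s$ is a large constant. Let $\Pr[\xi\ge x]=x^{1-\sigma}$ for $x\ge1$, where $\sigma=e/(e-1)$. Averaging over the cap gives, for $x\ge1$,
\[
\Pr[v_j\ge x]=ax^{-\sigma},\qquad \Pr[v_j=\xi_j\ge x]=\int_x^\infty\frac at\,(\sigma-1)t^{-\sigma}\,dt=\frac ae\,x^{-\sigma}.
\]
Define $M(s)=\int_0^\infty\big(1-\exp(-s\max\{x,1\}^{-\sigma})\big)\,dx$. By a change of variables, $M(s)/s^{1/\sigma}$ tends to a positive finite limit as $s\to\infty$.

A seller who knows the caps can offer them in decreasing order. She earns the largest $\xi_j$ with $v_j=\xi_j$, whose expectation tends to $M(s/e)$ as $n\to\infty$.

For the learner, an unexposed bidder has virtual value $(1-1/\sigma)v_j=v_j/e$ above $1$, and virtual value $0$ below $1$. By Myerson's theorem, the unexposed bidders pay at most $M(s)/e+o(1)$ in total. Each exposed bidder pays at most $a$, for an expected total of at most $nma^2\le cs^2$.

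Finally, $M(s)/(eM(s/e))\to e^{1/\sigma-1}=e^{-1/e}$. Choose $s$ large and then $c$ small.
\end{proof}

\section{Conclusion and Further Discussion}

In matroid environments, a constant number of samples guarantees every ratio below $\rho_\lambda$, and no sublinear number guarantees a ratio above it. Three questions remain open.

First, our two bounds meet as the number of items grows. For a single item they leave the interval $[1-1/e,\,e^{-1/e}]$.

Second, we made no attempt to optimize the exponent of $1/\eps$, and we do not claim a polynomial running time for general matroids. For $k$ identical items the algorithm does run in time polynomial in $n$ and the number of samples. There, every proper flat is independent, so a best patch applies one rule to all bidders or to none and selects $D$ bidder by bidder.

Third, matroids enter our proof through the short descriptions of their flats and through the greedy algorithm. We do not know the threshold for matchings or for general downward-closed environments.

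\appendix

\section{Missing Proof in Section~\ref{sec:alg}}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Denote the new samples by $v^1,\dots,v^{m_0}$. For a patch $\omega$ with resulting prices $p'_j$, and for $s\le m_0$ and $j\in N_c$, let
\[
f_\omega(s,j)=\frac{(p'_j-c)\mathbf 1(v^s_j\ge p'_j)-(p_j(c)-c)\mathbf 1(v_j^s\ge p_j(c))}{Hc}\in[-1,1].
\]
This vanishes unless $v^s_j\ge\alpha c$, in which case we call the pair $(s,j)$ \emph{active}. The number $N$ of active pairs has expectation $m_0\Lambda_c$.

The values $v^s_j$ are independent across all pairs. Let $\nu=m_0\gamma/H$, and let $\sigma_{s,j}$ be independent uniform signs. Symmetrization, with the penalty split equally between the sample and its independent copy, gives
\[
\frac{m_0}{Hc}\,\E\,\mathrm{Err}_c\le2\E R,\qquad\text{where}\quad
R=\max_{\omega,\,\pm}\Big\{\pm\sum_{s,j}\sigma_{s,j}f_\omega(s,j)-\frac\nu2|\omega|\Big\}.
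\]

Fix the samples, and let $O$ be the set of the at most $N$ bidders who occur in active pairs. In any patch, we may replace $B$ by a basis of $O\cap\spn B$, replace $B'$ by a basis of $O\cap\spn B'$, and replace $D$ by $D\cap O$. This changes no price in $O$ and does not increase the size. So the maximum may be restricted to patches with $B,B',D\subseteq O$.

Put $\zeta=\eps^{10}$ and $x=e^{-\zeta\nu/2}$. There are $J+2$ rules, and each bidder has at most $J$ admissible prices. By Jensen's inequality and $\cosh t\le e^{t^2/2}$,
\[
e^{\zeta\E_\sigma R}\le2e^{\zeta^2N/2}\sum_\omega x^{|\omega|}\le2(J+2)\,e^{\zeta^2N/2}(1+x)^{2N}(1+Jx)^N.
\]
Our choice of $m_0$ gives $\zeta\nu/2\ge23\ln(1/\eps)$. Since $2(J+2)\le\eps^{-3}$, it follows that $(J+2)x\le\zeta^2/2$. Therefore
\[
\E_\sigma R\le3\zeta^{-1}\ln(1/\eps)+\zeta N\le\zeta\,(m_0+N).
\]
Taking expectations over the samples yields $\E\,\mathrm{Err}_c\le2H\zeta c\,(1+\Lambda_c)$. This is at most $3\eps^6c\,(r_c+\Lambda_c)$, because $H\le\alpha\eps^{-4}$ and $r_c\ge1$ whenever $N_c\ne\emptyset$.
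\end{proof}

\end{document}
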